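# The Optimal Radius of Black-Box Certified Defenses under Every f-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses inspired by differential privacy require the output distribution of a classifier to change little, in some divergence, when the input is perturbed. For randomized smoothing in dimension $d$, the known $\ell_\infty$ radius is of order $1/d$ under the $\infty$-divergence and about $1/\sqrt d$ under Rényi divergences. This leaves open (i) whether these rates limit robust *classifiers* or only noisy *inputs*, and (ii) how the radius depends on the divergence in general. We answer both questions with one formula. It gives, up to absolute constants, the largest $\ell_p$ radius achievable by any defense that makes $q$ adaptive queries to a $k$-class base classifier. It holds for all $p,d,k,q$ and every nontrivial family of $f$-divergence constraints. Under the $\infty$-divergence with one query, the optimal $\ell_\infty$ radius is $\Theta(\epsilon/\sqrt{d\min\{d,\log k\}})$, so the rate $1/d$ is forced only when there are exponentially many classes. With many queries, every Rényi order costs a factor $\log\log k$ and the KL divergence costs a factor $\log^*k$. The optimum is always attained by a unanimous vote among a random number of noisy predictions, using a noise that depends only on $p$ and $d$.

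## 1 Introduction

Randomized smoothing makes an arbitrary classifier $f$ provably robust by evaluating it at a noisy input $x+z$ (Lecuyer et al., 2019; Cohen et al., 2019). Anonymous (n.d.) studies this method through the requirement that nearby inputs have output distributions within divergence $\epsilon$. For noise of unit $\ell_\infty$ magnitude, that paper obtains an optimal $\ell_\infty$ radius of order $\epsilon/d$ under the $\infty$-divergence $D_\infty$. Under $D_{MR}=\sup_{\alpha>1}D_\alpha/\alpha$, where $D_\alpha$ is the Rényi divergence, it places the radius between $\sqrt{\epsilon/(d\log d)}$ and $\sqrt{\epsilon/d}$. It leaves the general trade-off between the strictness of the notion and the radius to future work.

Those bounds require the whole vector $x+z$ to be robust. A classifier releases only one of $k$ labels, and it may consult $f$ many times before choosing it. We determine the trade-off for this larger class of defenses.

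| Constraint | Optimal radius with $q$ queries | With one query |
|---|---|---|
| $D_\infty\le\epsilon$ | $\frac{\epsilon}{T}\sqrt{(T+Q)/d}$ | $\epsilon/\sqrt{dT}$ |
| $D_{MR}\le\epsilon$ | $\sqrt{\epsilon/T}\,\sqrt{(T+Q)/d}$ | $\sqrt{\epsilon/d}$ |
| $D_\alpha\le\epsilon$ (fixed $\alpha>1$ and $\epsilon$) | $\sqrt{Q/d}\,/\log(2\min\{T,Q\})$ | $1/\sqrt d$ |
| $\mathrm{KL}\le\epsilon$ (fixed $\epsilon$) | $\sqrt{Q/d}\,/\log^*(2\min\{T,Q\})$ | $1/\sqrt d$ |
| $\mathrm{TV}\le\epsilon$ | $\epsilon\sqrt{Q/d}$ | $\epsilon/\sqrt d$ |

Table 1: Order of the optimal $\ell_p$ radius for $2\le p\le\infty$, unit margin and $0<\epsilon\le1/5$. Here $T=\min\{d,\lfloor\log k\rfloor\}$ and $Q=\min\{d,1+\lfloor\log q\rfloor\}$.

This paper makes four contributions:

1. We give a formula for the optimal radius (Theorem 4). The divergence enters only through its behavior on pairs of biased coins.
2. We construct one noise distribution for each $p$ and $d$ that serves all divergences at once (Theorem 5).
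3. We give a voting rule that attains the formula (Theorem 7) and show that no adaptive defense beats it (Theorem 8). The guarantee applies to the actual finite-sample output and has no Monte Carlo failure probability.
4. We obtain an $(\epsilon,\delta)$-private mechanism for $d$ queries whose $\ell_\infty$ error is *always* $O(\sqrt{d\log(1/\delta)}/\epsilon)$, for all $\delta\ge2^{-d}$ (Corollary 10). This answers a question of Ghazi et al. (2021) in that range.

Table 1 evaluates the formula for five standard divergences.

## 2 Related Work

Three lines of work are closest. The first proves limits for smoothing distributions (Anonymous, n.d.; Yang et al., 2020; Blum et al., 2020; Kumar et al., 2020) or derives certificates from $f$-divergences of the noise (Dvijotham et al., 2020). These limits do not cover general algorithms that query $f$.

The second studies black-box transformations, for robustness (Głuch & Urbanke, 2020) and for privacy (Linder et al., 2025). Kornowski & Shamir (2021) prove a $\sqrt{d/\log q}$ barrier for black-box smoothing of Lipschitz functions by hiding a random direction from the queries. Our impossibility proof combines that idea with the packing and group privacy arguments of Hardt & Talwar (2010) and Bun & Steinke (2016).

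The third designs private mechanisms with small $\ell_\infty$ error (Steinke & Ullman, 2016; Ghazi et al., 2021). Dagan & Kur (2022) achieve the optimal error with bounded noise when $\log(1/\delta)\le d/\mathrm{polylog}\,d$. It is folklore that mixing with a uniform label turns approximate privacy into pure privacy (see Lin et al., 2025). Together these results already yield the achievability half of the one-query $D_\infty$ entry of Table 1.

We also borrow from elsewhere. A $\log\log k$ rate for selection under a Rényi-type notion appears in Bun et al. (2018). Liu & Talwar (2019) use a random number of repetitions for private selection. Our noise uses a subset of the cube with small surface area, found by the level-set argument of Alon & Klartag (2009); see also Naor (2021). To our knowledge, the joint dependence on $k$, $q$ and the divergence has not been determined before.

## 3 Robustness of Black-Box Defenses

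Fix $p\in[1,\infty]$ and integers $d\ge1$, $k\ge2$, $q\ge1$. Let $\mathbb B(x,R)$ be the closed $\ell_p$ ball. We write $\log$ for the base-2 logarithm and $\log^*$ for its iterated version. Divergences are measured in nats, and $T$ and $Q$ are as in Table 1.

**Definition 1 (Defense).** *A defense with margin $R$ is a randomized algorithm $g$ with input $x\in\mathbb R^d$ and oracle access to a Borel classifier $f:\mathbb R^d\to[k]$. It makes at most $q$ queries, adaptively and anywhere in $\mathbb R^d$, and outputs $g^f(x)\in[k]$. Whenever $f$ equals $c$ on all of $\mathbb B(x,R)$, it must satisfy $\Pr(g^f(x)=c)\ge4/5$.*

By Markov's inequality, $f(x+z)$ is a one-query defense with margin $5\,\mathbb E\|z\|_p$. The margin therefore generalizes the magnitude of the noise.

**Definition 2 (Robustness Notion).** *A kernel is a convex, positively homogeneous function $\Phi:[0,\infty)^2\to[0,\infty]$ with $\Phi(u,u)=0$. A notion $\mathcal D$ is a set of kernels that is closed under swapping the two arguments. For distributions $P,P'$ on a finite set, write $P\sim P'$ if*
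$$\sum_c\Phi(P(c),P'(c))\le1\quad\text{for all }\Phi\in\mathcal D.$$
*A defense is $(r,\mathcal D)$-robust if the laws of $g^f(x)$ and $g^f(x')$ are related by $\sim$ for every $f$ and all $\|x-x'\|_p\le r$.*

Every collection of two-sided $f$-divergence bounds has this form. This includes all rows of Table 1 and the $(\epsilon,\delta)$ guarantee of differential privacy (Appendix A).

**Definition 3 (Coin Profile).** *For $u,u'\in[0,1]$, write $u\sim u'$ if $(u,1-u)\sim(u',1-u')$. For an integer $t\ge1$, let $N(t)$ be the least $n$ for which there is a chain*
$$\tfrac23=u_0\sim u_1\sim\dots\sim u_n\le\tfrac23\,2^{-t}.$$
*The notion is nontrivial if $2\le N(1)<\infty$.*

Nontriviality says that one perturbation cannot turn probability $2/3$ into $1/3$, while finitely many can. Set
$$\kappa=\max\{1/2,1/p\},\qquad\rho(t)=\min\{1,(t/d)^\kappa\}.$$

**Theorem 4 (Optimal Radius).** *Let $\mathcal D$ be nontrivial. The supremum of the radii $r$ for which an $(r,\mathcal D)$-robust defense with margin $R$ exists is $\Theta(Rr_0)$, where*
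$$r_0=\min_{t\in\{1,\dots,T\}}\frac{\rho(t+\log q)}{N(t)}.\tag{1}$$
*The implied constants do not depend on $p,d,k,q,R$ or $\mathcal D$.*

The formula has a direct reading. A suitable $f$ forces the probability of some label to fall by a factor $2^t$ within distance $O(\rho(t+\log q))$, and the notion needs $N(t)$ perturbations to permit such a fall. Theorem 4 says that there is no other obstruction.

By scaling we take $R=1$ from now on. Theorem 4 is the combination of Theorems 7 and 8 below. Appendix B contains the proofs.

### 3.1 Attaining the Optimal Radius

Define
$$L(t)=d^\kappa\min\{t,d\}^{1-\kappa},\qquad I(u)=u\,L(\log(4/u)),\qquad I(0)=0.$$

**Theorem 5 (One Noise for All Notions).** *For every $p$ and $d$ there is a random vector $Z$ with density proportional to $e^{-V}$, where $V$ is Lipschitz, such that:*

*(a) $\Pr(\|Z\|_p>1)\le2^{-d}/10$;*

*(b) $\mathbb E\big[|\partial_vV(Z)|\,\mathbf 1_E\big]\le600\,\|v\|_p\,I(\Pr(E))$ for every $v\in\mathbb R^d$ and every event $E$.*

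For $p=\infty$, part (b) gives the stability of Gaussian noise of constant variance per coordinate. By part (a), the $\ell_\infty$ norm is nevertheless bounded, whereas that of the Gaussian grows like $\sqrt{\log d}$.

**Definition 6 (Unanimous Vote).** *Let $w_0,\dots,w_{Q-1}\ge0$ sum to $9/10$. With probability $w_j$, evaluate $f(x+Z)$ for $2^j$ independent copies of $Z$, and output the common label if all evaluations agree. If they disagree, or with the remaining probability $1/10$, output a uniform label.*

**Theorem 7.** *There is an absolute constant $c_0>0$ such that, for every nontrivial $\mathcal D$, some choice of weights makes the unanimous vote a $(c_0r_0,\mathcal D)$-robust defense with margin $1$.*

The weights are given by the explicit recursion (8).

### 3.2 Limits of Adaptive Defenses

**Theorem 8.** *If $\mathcal D$ is nontrivial, every $(r,\mathcal D)$-robust defense with margin $1$ has $r\le10^4r_0$.*

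Thus adaptive queries, input-dependent noise and other aggregation rules improve on Definition 6 by at most a constant factor.

### 3.3 Consequences

**Corollary 9.** *The radii in Table 1 are optimal up to constant factors. The constants are absolute, except that they may depend on the parameters marked as fixed.*

For $p=\infty$, $q=1$ and $k\ge2^d$, we recover the limits $\epsilon/d$ and $\sqrt{\epsilon/d}$ of Anonymous (n.d.), and both are attained. For bounded $k$ and fixed $\epsilon$, all five rows have the same order $\sqrt{Q/d}$. The cost of a stricter divergence is therefore governed by the number of labels, and the dimension only caps it. Under $D_\infty$ and $D_{MR}$, any number of queries polynomial in $k$ gives the same order as a single query.

**Corollary 10.** *Let $0<\epsilon\le1$ and $2^{-d}\le\delta\le1/2$. There is a random vector $Z'$, with $\|Z'\|_\infty=O(\sqrt{d\log(1/\delta)}/\epsilon)$ surely, such that adding $Z'$ to any statistic of $\ell_\infty$-sensitivity $1$ is $(\epsilon,\delta)$-differentially private.*

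## 4 Conclusion

We determined the optimal $\ell_p$ radius of black-box certified defenses for every nontrivial family of $f$-divergence constraints. We showed that (i) the divergence matters only through its coin profile, (ii) one noise and a nonadaptive vote suffice in all cases, and (iii) for $p\ge2$ the one-query $D_\infty$ radius moves from $1/\sqrt d$ to $1/d$ as the number of classes grows from $2$ to $2^d$. The results are worst-case over base classifiers on $\mathbb R^d$ and count queries rather than running time. We have not optimized the constants or run experiments. Extending (1) to arbitrary norms remains open.

## References

N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 2009.

Anonymous. A unified framework for randomized smoothing based certified defenses. Manuscript under double-blind review, n.d.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 2020.

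M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

M. Bun, C. Dwork, G. Rothblum, and T. Steinke. Composable and versatile privacy via truncated CDP. In *STOC*, 2018.

J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022. arXiv:2012.03817.

K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. In *ICLR*, 2020.

B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. In *COLT*, 2021. arXiv:2012.09116.

G. Głuch and R. Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. In *AISTATS*, 2020.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

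G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.

A. Kumar, A. Levine, T. Goldstein, and S. Feizi. Curse of dimensionality on randomized smoothing for certifiable robustness. In *ICML*, 2020.

M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. In *IEEE S&P*, 2019.

Y. Lin, E. Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. Preprint, 2025.

E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

J. Liu and K. Talwar. Private selection from private candidates. In *STOC*, 2019.

A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

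T. Steinke and J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.

G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, and J. Li. Randomized smoothing of all shapes and sizes. In *ICML*, 2020.

## A Background on Divergences

Let $\varphi$ be convex on $(0,\infty)$ with $\varphi(1)=0$, and let $b$ be a subgradient at $1$. For $\epsilon>0$, the bound $\sum_cP'(c)\varphi(P(c)/P'(c))\le\epsilon$ corresponds to the kernel
$$\Phi(u,u')=\big(u'\varphi(u/u')-b(u-u')\big)/\epsilon,$$
extended to the boundary by limits. This covers KL and TV. It covers $D_\alpha$, which is an increasing function of the divergence with $\varphi(y)=y^\alpha-1$. A bound on $D_{MR}$ is one such constraint for each $\alpha$. The $(\epsilon,\delta)$ guarantee has kernel $(u-e^\epsilon u')_+/\delta$. For $D_\infty$, the kernel is $0$ when $u\le e^\epsilon u'$ and $\infty$ otherwise.

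For $s\ge0$, put $h(s)=\sup_{\Phi\in\mathcal D}\Phi(1,2^{-s})$.

**Lemma 11.** *(a) The relation $\sim$ is preserved by randomized post-processing. In particular, $u\sim u'$ implies $bu\sim bu'$ for $b\in[0,1]$.*

*(b) $N$ is nondecreasing, and $N(s+t)\le N(s)+N(t)$.*

*(c) $h$ is nondecreasing, and $h(s/50)\le h(s)/25$ for $s\le1$.*

*(d) If $u\sim u'$, $u>0$ and $u'\le2^{-s}u$, then $h(s)\le1/u$.*

*Proof.* Kernels are homogeneous and subadditive, which gives (a).

In (b), monotonicity is immediate. If a chain for $s$ ends at $u$, append a chain for $t$ multiplied by $3u/2$.

For (c), the function $y\mapsto\Phi(1,1-y)$ is convex, nonnegative and zero at $0$. Hence it is nondecreasing, and multiplying $y$ by $1/25$ multiplies it by at most $1/25$. For $s\le1$ we have $1-2^{-s/50}\le s/50\le(1-2^{-s})/25$.

For (d), $u\,\Phi(1,2^{-s})\le\Phi(u,u')\le1$. □

We also use the following elementary facts. The functions $\rho$ and $L$ are nondecreasing. So are $I$ and $u\log(4/u)$ on $[0,1]$. For $b\ge1$,
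$$\rho(bt)\le b\,\rho(t),\qquad L(bt)\le\sqrt b\,L(t),\qquad\rho(t)L(t)=\min\{t,d\}.\tag{2}$$

## B Omitted Proofs

Below, $C$ denotes an absolute constant that may change from line to line.

### Proof of Theorem 5

**Step 1: a base noise.** We construct $Y$ with density proportional to $e^{-W}$, where $W$ is Lipschitz and invariant under sign changes of the coordinates.

If $p\le4$, take $W(y)=\|y\|_1$. Then $\mathbb E\|d^{-1/p}Y\|_p\le(\mathbb EY_1^4)^{1/4}=24^{1/4}<5/2$.

If $p>4$, let $B$ be the unit ball of $\ell_{4/3}$. For a convex body $K$ with outer unit normal $n$, put $\mathrm{Per}(K)=\int_{\partial K}\|n\|_4$. We use two standard facts (Schneider, 2014). The volume $|K+sB|$ is log-concave in $s\ge0$, by the Brunn–Minkowski inequality. Its right derivative at $0$ is $\mathrm{Per}(K)$. Therefore
$$|K+sB|\le|K|\exp\big(s\,\mathrm{Per}(K)/|K|\big).\tag{3}$$

Let $\phi(y)=\prod_i(1-y_i^2)_+^4$. Under the density proportional to $\phi$, each partial derivative of $\ln\phi$ has fourth moment
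$$8^4\,\frac{\int_{-1}^1y^4\,dy}{\int_{-1}^1(1-y^2)^4\,dy}=2016<7^4.$$
For $0<s<1$, the set $K_s=\{\phi\ge s\}$ is a sign-invariant convex body in $[-1,1]^d$. The coarea formula and Jensen's inequality give
$$\int_0^1\mathrm{Per}(K_s)\,ds=\int\|\nabla\phi\|_4\le7d^{1/4}\int\phi=7d^{1/4}\int_0^1|K_s|\,ds.$$
So some $K=K_s$ has $\mathrm{Per}(K)\le7d^{1/4}|K|$.

Put $\Lambda=14d^{1/4}$ and $W(y)=\Lambda\min_{y'\in K}\|y-y'\|_{4/3}$. Then $\|\nabla W\|_4\le\Lambda$ almost everywhere. By (3),
$$\int e^{-W}=\int_0^\infty\Lambda e^{-\Lambda s}|K+sB|\,ds\le2|K|.$$
Thus $\Pr(\|Y\|_\infty\le1)\ge\Pr(Y\in K)\ge1/2$.

In both cases $Z_0=d^{-1/p}Y$ satisfies $\Pr(\|Z_0\|_p\le5)\ge1/2$. Its potential is $V_0(z)=W(d^{1/p}z)$.

**Step 2: directional derivatives.** Let $\|v\|_p\le1$. Conditionally on $(|Y_i|)_i$, sign invariance gives $\partial_vV_0(Z_0)=\sum_i\sigma_ib_i$. Here the $\sigma_i$ are independent uniform signs and $b_i=d^{1/p}v_i\,\partial_iW(|Y|)$. We claim that
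$$\Pr\big(|\partial_vV_0(Z_0)|>28L(t)\big)\le2e^{-2t}\qquad(t\ge1).\tag{4}$$

If $2\le p\le4$, then $\|b\|_2\le d^{1/p}\|v\|_2\le\sqrt d$. If $p>4$, then $\|b\|_2\le d^{1/p}\|v\|_4\Lambda\le14\sqrt d$. In both cases Hoeffding's inequality gives (4) for $t\le d$. For $t>d$, use $\|b\|_1\le14d$.

Now let $p<2$. The coordinates of $v$ exceeding $t^{-1/p}$ in absolute value have $\ell_1$ norm at most $t^{1-1/p}$. The others have $\ell_2$ norm at most $t^{1/2-1/p}$. By Hoeffding's inequality, $|\sum_i\sigma_ib_i|\le3d^{1/p}t^{1-1/p}$ except with probability $2e^{-2t}$. For $t>d$, use $\|b\|_1\le d$.

**Step 3: confining the noise.** Let $\chi(y)=\min\{y^{1/\kappa},y\}$ and $U(z)=d\,\chi((\|z\|_p-5)_+)$. Since $\chi'\le2\min\{1,\chi\}^{1-\kappa}$, we have $|\partial_vU|\le2L(t)$ almost everywhere on $\{U\le t\}$.

Let $Z_1$ have density proportional to $e^{-V_0-U}$. Since $U(Z_0)=0$ with probability at least $1/2$, this density is at most $2e^{-U}$ times that of $Z_0$. In particular, $\Pr(U(Z_1)>t)\le2e^{-t}$.

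Set $Z=Z_1/10$, with potential $V(z)=(V_0+U)(10z)$. Then $\Pr(\|Z\|_p>1)\le2e^{-5d}\le2^{-d}/10$, which is (a). Using (4) as well,
$$\Pr\big(|\partial_vV(Z)|>300L(t)\big)\le4e^{-2t}+2e^{-t}\le6e^{-t}\qquad(t\ge1).$$
Let $\pi=\Pr(E)>0$ and $\ell=\log(4/\pi)\ge2$. For $y\ge1$ we have $L(y\ell)\le yL(\ell)$. Hence
$$\mathbb E\big[|\partial_vV(Z)|\mathbf 1_E\big]\le300L(\ell)\Big(\pi+\int_1^\infty6e^{-y\ell}\,dy\Big)\le600\,\pi L(\ell).$$
This is (b). □

### Proof of Theorem 7

Any choice of weights gives a defense with margin $1$. It uses at most $2^{Q-1}\le\min\{q,2^d\}$ queries. By Theorem 5(a), they all lie in $\mathbb B(x,1)$ with probability at least $9/10$, and $(9/10)^2>4/5$. It remains to choose the weights and prove robustness.

**Step 1: scales of the notion.** Let $t_*$ be the least power of two exceeding $T$, so that $t_*\le2T$. Let $1=t_1<\dots<t_m=t_*$ consist of $1$, $t_*$, and the powers of two $t$ between them with $N(2t)>N(t)$. Put
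$$n_i=N(2t_i)-N(t_i)+1,\qquad s_i=\frac{t_i}{2n_i}\le\frac{t_i}2.$$
We claim that
$$h(s_1)\le6,\qquad h(s_i)\le\tfrac32\,16^{t_{i-1}}\quad(i\ge2).\tag{5}$$

Take a shortest chain for $2t_i$. All its terms before the last exceed $\frac23\,4^{-t_i}$, and its term of index $N(t_i)-1$ exceeds $\frac23\,2^{-t_i}$. So one of its last $n_i$ steps decreases the value by a factor of at least $2^{t_i/n_i}$. Lemma 11(d) gives $h(s_i)\le\frac32\,4^{t_i}$. This proves (5) when $i=1$ or $t_i=2t_{i-1}$.

Otherwise $t_i\ge4t_{i-1}$, and $N(t_i)=N(2t_{i-1})$ by the choice of scales. The last step of a shortest chain for $t_i$ then starts above $\frac23\,4^{-t_{i-1}}$. It decreases the value by a factor of at least $2^{t_i-2t_{i-1}}\ge2^{s_i}$. Lemma 11(d) again gives (5).

Next, $n_j\le2(N(2t_j)-N(t_j))$ for $1<j<m$. For $j\in\{1,m\}$ the same bound holds with an extra $+1$. The intervals $(t_j,2t_j]$ are disjoint, so
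$$\sum_{j\le i}\frac{t_j}{s_j}=2\sum_{j\le i}n_j\le4\big(N(2t_i)-N(1)\big)+4\le8N(t_i).$$
Apply (1) at $t=\min\{t_i,T\}$. Since $N(t_i)\le2N(t)$, (2) gives $r_0N(t_i)\le4\rho(\max\{t_i,Q\})$.

Set $r_1=r_0/512$ and $\lambda=r_1L(Q)$. The last two bounds give $r_1\sum_{j\le i}t_j/s_j\le\rho(\max\{t_i,Q\})/16$. By (2), it follows that
$$\lambda\sum_{i:\,t_i\le Q}\frac{t_i}{s_i}\le\frac Q{16},\qquad\qquad\lambda\le r_1L(t_i)\le s_i\quad\text{if }t_i>Q.\tag{6}$$

Let $\eta_i=2^{-10t_i}$, except that $\eta_m=0$ if $t_m>d$. In the exceptional case $t_m>Q$. If instead $t_m\le d$, then $t_m>\log k$. In either case $\eta_m\le1/(10k)$. Define
$$J(u)=\min_i\,s_i(u+\eta_i).\tag{7}$$
This function is nondecreasing, and $J(bu)\le bJ(u)$ for $b\ge1$.

**Step 2: the weights.** Let $\tilde J(u)=\min\{u/2,J(u)/\lambda\}$. Starting from $A_{Q-1}=9/10$, define
$$w_j=\tilde J(A_j),\quad A_{j-1}=A_j-w_j\quad(j=Q-1,\dots,1),\qquad w_0=A_0.\tag{8}$$
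Then $A_j=w_0+\dots+w_j$ and $A_j\le2A_{j-1}$.

As $\tilde J$ is nondecreasing, $\int_{A_{j-1}}^{A_j}du/\tilde J(u)\ge1$. By the second part of (6),
$$\frac1{\tilde J(u)}\le\frac2u+\sum_{i:\,t_i\le Q}\frac{\lambda}{s_i(u+\eta_i)}.$$
Integrate over $[A_0,1]$, using $\ln(1+1/\eta_i)\le8t_i$ and the first part of (6). This gives $Q-1\le2\ln(1/A_0)+Q/2$, and so $\log(4/A_0)\ge Q/4$.

We deduce that
$$r_1I(u)\le4J(u)\qquad(0\le u\le A_0).\tag{9}$$
To check this, fix $i$ and $u>0$, and put $\bar u=\max\{u,\eta_i\}$. There are three cases.

- If $\eta_i=0$, then $r_1I(u)\le r_1du=r_1L(t_i)u\le s_iu$.
- If $\eta_i>0$ and $t_i>Q$, then $r_1I(u)\le r_1I(\bar u)\le r_1\bar uL(12t_i)\le4s_i\bar u$.
- If $t_i\le Q$, let $\ell=\log(4/u)\ge Q/4$. Then $L(\ell)\le L(4\ell)\le(4\ell/Q)L(Q)$ and $u\ell\le12t_i\bar u$. By (6), $r_1I(u)\le48\lambda t_i\bar u/Q\le3s_i\bar u$.

**Step 3: a differential inequality.** Fix $f$ and $\|v\|_p\le r_1$. For $S\subseteq[k]$, let $\pi_S(x)=\Pr(f(x+Z)\in S)$. Since $V$ is Lipschitz, $\pi_c$ is continuously differentiable, with $\partial_v\pi_c=\mathbb E[\partial_vV(Z)\mathbf 1\{f(x+Z)=c\}]$. Theorem 5(b) gives
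$$\sum_{c\in S}|\partial_v\pi_c|\le600\,r_1I(\pi_S).\tag{10}$$
Put $\gamma(\pi)=\sum_jw_j\pi^{2^j}$ and $\Gamma_S=\sum_{c\in S}\gamma(\pi_c)$. The output law of the defense is
$$P_x(S)=\Gamma_S+(1-\Gamma_{[k]})\frac{|S|}k\ \ge\ \max\Big\{\Gamma_S,\frac{|S|}{10k}\Big\}.\tag{11}$$

If $\pi\le1/2$, then $w_j\le2^jA_0$ gives $\gamma'(\pi)\le A_0\sum_j4^j2^{1-2^j}\le6A_0$.

At most one label $c$ has $\pi_c>1/2$. For it, let $\delta=1-\pi_c$, and let $j_0$ be the largest index in $\{0,\dots,Q-1\}$ with $2^{j_0}\delta\le1/2$. Bernoulli's inequality gives $\gamma(\pi_c)\ge A_{j_0}/2$.

For $1\le j\le j_0$ we have $w_j\le J(A_{j_0})/\lambda$. For $j=j_0+l\le Q-1$ with $l\ge1$, we have $w_j\le2^lJ(A_{j_0})/\lambda$. For these $j$, maximality of $j_0$ also gives $\pi_c^{2^j-1}\le2\exp(-2^{l-2})$. Therefore
$$\gamma'(\pi_c)-A_0\le\frac{2^{j_0}J(A_{j_0})}{\lambda}\Big(2+2\sum_{l\ge1}4^le^{-2^{l-2}}\Big)\le\frac{C\,2^{j_0}J(\gamma(\pi_c))}\lambda.$$
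Applying (10) to $[k]\setminus\{c\}$ and using $j_0+3\le3Q$, we get
$$|\partial_v\pi_c|\le600\,r_1I(2^{-j_0-1})\le600\cdot2^{-j_0}\lambda.$$
Multiplying the last two bounds gives $(\gamma'(\pi_c)-A_0)|\partial_v\pi_c|\le CJ(\gamma(\pi_c))$.

Now sum over the labels in $S$. By (10),
$$|\partial_v\Gamma_S|\le CA_0r_1I(\pi_S)+CJ(\Gamma_S)\le CJ(\Gamma_S).$$
The last step uses $A_0I(\pi_S)\le I(A_0\pi_S)$, then (9), then $A_0\pi_S\le\Gamma_S$. Also $\frac{|S|}kJ(1)\le10J\big(\frac{|S|}{10k}\big)$. So (11) yields an absolute constant $C_1$ with
$$|\partial_vP_x(S)|\le C_1J(P_x(S))\quad\text{for all }x,\ S\text{ and }\|v\|_p\le r_1.\tag{12}$$

**Step 4: from sets to divergences.** Let $\|x-x'\|_p\le r_1/(200C_1)$, and parametrize the segment from $x$ to $x'$ by $[0,1]$. By (12), the derivative of $\ln(P(S)+\eta_i)$ along it is at most $s_i/200$ in absolute value, for every $i$ and nonempty $S$.

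If $P_x(S)\ge2^{-8t_i}$, then $P(S)+\eta_i\ge2^{-9t_i}\ge2\eta_i$ along the segment, so $P(S)\ge\eta_i$ there. For $i=m$, this last inequality holds for every nonempty $S$, by (11). In either situation the derivative of $\ln P(S)$ is at most $s_i/100$ in absolute value. Hence
$$P_{x'}(S)\ge2^{-s_i/50}P_x(S).$$
It follows that the sets $S_i=\{c:P_{x'}(c)<2^{-s_i/50}P_x(c)\}$ satisfy $P_x(S_i)<2^{-8t_i}$, and that $S_m=\emptyset$.

Assign each label to the least $i$ with $c\notin S_i$. For every $\Phi\in\mathcal D$, homogeneity, Lemma 11(c) and (5) give
$$\sum_{c:\,P_{x'}(c)<P_x(c)}\Phi(P_x(c),P_{x'}(c))\le h\Big(\frac{s_1}{50}\Big)+\sum_{i\ge2}P_x(S_{i-1})\,h(s_i)\le\frac6{25}+\frac32\sum_{t\ge1}16^{-t}<\frac12.$$
Exchanging $x$ and $x'$ bounds the contribution of the other labels in the same way. Thus $P_x\sim P_{x'}$. □

### Proof of Theorem 8

Fix $t\le T$ and let $m=t+\lceil\log q\rceil+10$. We will find $f$, a label $c$ and points $x,x'$ such that
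$$\|x-x'\|_p\le384\rho(m),\qquad\Pr(g^f(x')=c)\ge\tfrac23,\qquad\Pr(g^f(x)=c)\le\tfrac23\,2^{-t}.\tag{13}$$

This suffices. Divide the segment from $x'$ to $x$ into $n=\lceil384\rho(m)/r\rceil$ equal pieces. By Lemma 11(a), the probabilities of $c$ at the division points, rescaled to start at $2/3$, form a chain. Hence $n\ge N(t)\ge2$, and so $384\rho(m)/r\ge N(t)/2$. Since $m\le12(t+\log q)$, we get $r\le9216\,\rho(t+\log q)/N(t)$.

**Case 1: $\rho(m)>1/64$.** Take a maximal $3$-separated subset of $\mathbb B(0,6)$ containing $x_1=0$. By volume, it has at least $2^d\ge2^t$ points. Let $f=c$ on $\mathbb B(x_c,1)$ for $c=1,\dots,2^t$, and $f=1$ elsewhere.

At $0$ the defense outputs $1$ with probability at least $4/5$. So some $c\in\{2,\dots,2^t\}$ has probability at most $1/(5(2^t-1))\le\frac25\,2^{-t}$ there. Then (13) holds with $x=0$ and $x'=x_c$.

**Case 2: $\rho(m)\le1/64$.** Here $m\le d$. We first construct a random vector $\theta$ in a lattice $b\mathbb Z^d$, with $\|\theta\|_p\le64\rho(m)\le1$, and a set $H$ determined by $\theta$. They will satisfy
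$$\Pr(y\in H)\le2^{-m},\qquad\Pr(y+\theta\notin H)\le2^{-m}\qquad\text{for each fixed }y\in\mathbb B(0,2).\tag{14}$$

For $p\ge2$, let $b=d^{-1/p}\sqrt{32m/d}$ and $\theta=b\sigma$, with $\sigma$ uniform in $\{\pm1\}^d$. Let $H=\{y:\langle\sigma,y\rangle\ge bd/2\}$. Since $\|y\|_2\le2d^{1/2-1/p}$, Hoeffding's inequality bounds both probabilities in (14) by $e^{-m}$.

For $p<2$, let $b=4(16/d)^{1/p}$ and $\theta=b\mathbf 1_M$, with $M$ a uniform $m$-subset of $[d]$. Let $H$ consist of the $y$ with $y_i\ge b/2$ for at least half of the $i\in M$. A point of $\mathbb B(0,2)$ has at most $d/16$ coordinates with $|y_i|\ge b/2$. Either event in (14) puts at least half of $M$ among these coordinates. This has probability at most $2^m16^{-m/2}=2^{-m}$.

Independently of $\theta$ and of each other, draw $c$ uniformly from $\{2,\dots,k\}$ and $x$ uniformly from a finite box in $b\mathbb Z^d$. Put $x'=x+\theta$. Choose the box so large that the laws of $(x,\theta)$ and $(x',\theta)$ are within total variation $1/1000$. Let
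$$f=c\ \text{ on }\ x+\big(\mathbb B(\theta,1)\cap H\big),\qquad f=1\ \text{ elsewhere}.$$
We use the fact that two runs with the same input and random coins agree until one queries a point where their oracles differ.

*At $x$*, compare $f$ with the constant classifier $1$. The run on the constant classifier is independent of $(\theta,c)$. It outputs $c$ with probability at most $1/(5(k-1))\le\frac25\,2^{-t}$. By (14), it queries a point where $f\ne1$ with probability at most $q2^{-m}\le2^{-t}/1024$. So the average of $\Pr(g^f(x)=c)$ over $(x,\theta,c)$ is at most $0.401\cdot2^{-t}$. By Markov's inequality, the last condition in (13) fails with probability at most $0.61$.

*At $x'$*, compare $f$ with the classifier $f'$ equal to $c$ on $\mathbb B(x',1)$ and to $1$ elsewhere. The run on $f'$ outputs $c$ with probability at least $4/5$, and it depends only on $x'$, $c$ and the coins. The two oracles differ only at points $x'+y$ with $y\in\mathbb B(0,1)$ and $y+\theta\notin H$.

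If $\theta$ were independent of $x'$, then by (14) this run would query such a point with probability at most $q2^{-m}$. The true probability is therefore at most $q2^{-m}+1/1000\le1/500$. By Markov's inequality, the middle condition in (13) fails with probability at most $(1/500)/(4/5-2/3)=0.015$.

Some choice of $(x,\theta,c)$ therefore satisfies (13). □

### Proof of Corollary 9

The coins $2/3$ and $1/3$ have total variation $1/3$ and KL divergence $(\ln2)/3>1/5$. Both quantities grow when $1/3$ is decreased, and $D_\infty$, $D_{MR}$ and $D_\alpha$ all dominate KL. So $N(1)\ge2$ in every row. We now estimate $N(t)$, which also shows that it is finite.

*The divergence $D_\infty$.* A step decreases $u$ by a factor of at most $e^\epsilon$. Conversely, $u\sim e^{-\epsilon/2}u$ for $u\le2/3$. Thus $N(t)=\Theta(t/\epsilon)$.

*The divergence $D_{MR}$.* Keeping one term in the definition of the Rényi divergence between coins gives
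$$\ln\frac1{u'}\le D_\alpha(u\|u')+\frac\alpha{\alpha-1}\ln\frac1u.\tag{15}$$
Use $D_\alpha\le\alpha\epsilon$ and optimize over $\alpha$. This shows that $\sqrt{\ln(1/u)}$ grows by at most $\sqrt\epsilon$ per step. Conversely, thresholding unit-variance Gaussians whose means differ by $\sqrt{2\epsilon}$ gives admissible steps. Thus $N(t)=\Theta(\sqrt{t/\epsilon})$.

*The divergence $D_\alpha$.* By (15), $1+\ln(1/u)$ grows by at most a constant factor per step. Conversely, both divergences between the coins $u$ and $u^{1+1/(2\alpha)}$ tend to $0$ as $u\to0$. By continuity, any fixed small $u$ is reached in boundedly many steps. Thus $N(t)=\Theta(\log2t)$.

*KL.* We have $\mathrm{KL}(u\|u')\ge u\ln(1/u')-\ln2$, so every step satisfies $1/u'\le e^{1/u}$. Conversely, both divergences between $u$ and $e^{-1/\sqrt u}$ tend to $0$ as $u\to0$. For small $u$, two such steps take $1/u$ beyond $e^{1/u}$. Thus $N(t)=\Theta(\log^*2t)$.

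*TV.* Here $u\sim u'$ means $|u-u'|\le\epsilon$, so $N(t)=\Theta(1/\epsilon)$.

For $p\ge2$ and $t\le T$, the numerator in (1) is $\Theta(\sqrt{(t+Q)/d})$. Up to constants, the minimum is attained at $t=T$ in the first two rows, at $t=\min\{T,Q\}$ in the next two, and at $t=1$ in the last. □

### Proof of Corollary 10

Take $Z$ from Theorem 5 with $p=\infty$. For a Borel set $E$, let $\pi(x)=\Pr(x+Z\in E)$. For $\|v\|_\infty\le1$, Theorem 5(b) and the monotonicity of $I$ give
$$|\partial_v\pi|\le600\,I(\pi)\le600\,(\pi+\delta/4)\,L(\log(16/\delta)).$$
Let $M=600L(\log(16/\delta))/\epsilon=O(\sqrt{d\log(1/\delta)}/\epsilon)$. Then $\ln(\pi+\delta/4)$ changes by at most $\epsilon$ over $\ell_\infty$ distance $1/M$. So adding $MZ$ is $(\epsilon,(e-1)\delta/4)$-differentially private.

Finally, let $Z'=MZ\cdot\mathbf 1\{\|Z\|_\infty\le1\}$, so that $\|Z'\|_\infty\le M$ surely. By Theorem 5(a), this replacement changes each probability by at most $\delta/10$. The total additive term is at most $(e-1)\delta/4+(1+e)\delta/10<\delta$. □
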